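# Real spectrum with one real matrix: the factorial limit of Euler-extrapolated splitting methods for complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The lopsided modified Euler-extrapolated (LME-HS) method of Xie and Li obtains a real spectrum for $(W+iT)x=b$ by using two real positive definite matrices. In this paper, we determine what one such matrix can achieve. Let $W$ and $T$ be real symmetric positive definite and semi-definite, respectively, and let $\delta$ be the spread of the arctangents of the eigenvalues of $W^{-1}T$. We construct a real splitting matrix, uniformly spectrally equivalent to $W+T$, whose iteration matrix $Q$ is nilpotent and satisfies $\|Q^k\|_{W+T}\le e^{O(\log^2(k+1))}(2\delta)^k/k!$ in every dimension. For nilpotent iterations this is sharp in the worst case, including the constant $2$. For a family of commuting examples of large order, we also prove that every positive definite preconditioner giving a real spectrum after rotation leaves a GMRES residual at least of order $(\delta/2)^k/(k+1)!$. On the same family, no stationary iteration with one positive definite matrix beats $(c\delta/k)^k$. The constructed matrix is an ideal one: it uses the eigenvectors of $W^{-1}T$ and is generally dense.

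*Mathematics Subject Classification.* **65F10**. 65F08, 15A60.

*Keywords.* complex symmetric matrix, real spectrum, nilpotent iteration, superlinear convergence, lower bound.

## 1 Introduction

We study the linear system

$$Ax\equiv(W+iT)x=b,\qquad x,b\in\mathbb C^n,\tag{1.1}$$

where $W,T\in\mathbb R^{n\times n}$ are symmetric, $W$ is positive definite and $T$ is positive semi-definite. We do not assume $WT=TW$. Applications are described in [1]. If $\mu_1,\dots,\mu_n$ are the eigenvalues of $W^{-1}T$, we put

$$\varphi_j=\arctan\mu_j,\qquad \delta=\max_j\varphi_j-\min_j\varphi_j<\frac\pi2,\qquad \theta^*=\frac1n\sum_j\varphi_j .$$

Many methods reduce (1.1) to real positive definite systems. Axelsson and Kucherov [2] used a real Schur complement. Starting from the HSS method [3], Bai et al. developed the MHSS and PMHSS methods [4, 5], and Li et al. gave a lopsided version [6]. Li and Ma [7] rotated the system by a unimodular factor before splitting it, which gives the E-HS method. Xie and Li [8] added a solve with $W$ and obtained the LME-HS method. They studied the parameter minimizing its spectral radius, and they emphasized that its preconditioned matrix has real eigenvalues [8, Corollary 3.1 and Remark 3.1]. Its iteration matrix has the eigenvalues $\tan\varphi_j\cot(\varphi_j+\theta)$, so convergence is only geometric once three of the $\varphi_j$ are distinct.

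We ask how far these results can be improved. Can one real matrix give a real spectrum, or even spectral radius zero? If so, how fast can the error fall in a number of steps independent of $n$? Our answers are as follows.

1. One real positive definite matrix gives spectral radius zero, and the angle must be $\theta^*$. In the norm induced by $W+T$, the relative error after $k$ steps can be made at most $e^{O(\log^2(k+1))}(2\delta)^k/k!$ (Theorem 3.1).
2. Among such iterations with spectral radius zero, this worst-case bound is optimal up to the subexponential factor (Corollary 3.1).
3. Allowing any real spectrum and any Krylov acceleration, still with one positive definite matrix, improves the worst case by at most $4^ke^{O(\log^2(k+1))}$ (Theorem 3.2). Allowing a nonreal spectrum in a stationary iteration improves it by at most $e^{O(k)}$ (Theorem 3.3).

The closest earlier results that we know are the following. Field-of-values estimates for Hermitian preconditioning give geometric bounds [9, 10]. The theorem of Horn and Steinberg [11] yields a one-point spectrum with a *complex Hermitian* preconditioner, but gives no norm estimate. Dykema, Fang and Skripka [12] proved that each Hermitian matrix $X$ of trace zero is the real part of a nilpotent matrix of norm at most $C\|X\|$. Corollary 3.2 extends their estimate to all powers, with the sharp factorial rate. Factorial decay is classical for Volterra operators with trace-class imaginary part [13], but those bounds involve the trace norm, which can grow with $n$.

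Our proofs borrow several ideas. Pairing large and small eigenvalues is a familiar device in matrix decompositions; compare [14]. Estimating powers through the growth of the resolvent is treated in [15]. The determinant quotient in Theorem 3.2 is a form of the Livšic characteristic function [13].

Section 2 describes the iteration and constructs its splitting matrix. Section 3 proves the upper and lower bounds. Section 4 contains two examples, and Section 5 concludes.

## 2 The single-matrix Euler-extrapolated iteration method

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_H=(x^*Hx)^{1/2}$ with $H=W+T$. The induced matrix norms carry the same symbols. We put $\operatorname{Im}X=(X-X^*)/(2i)$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

**Algorithm 2.1 (The iteration).** Choose a real symmetric positive definite $P$, a real angle $\theta$ and $x^{(0)}\in\mathbb C^n$. For $k=0,1,2,\dots$, solve

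$$Px^{(k+1)}=(P-e^{-i\theta}A)x^{(k)}+e^{-i\theta}b.\tag{2.1}$$

The iteration matrix is

$$Q=Q(P,\theta)=I-e^{-i\theta}P^{-1}A.$$

A positive relaxation factor can be absorbed into $P$. The choice $P=\cos(\theta)W+\sin(\theta)T$ is the E-HS method. The LME-HS method alternates two E-HS steps, one of which has angle zero. In the lower bounds we also allow $P$ to be complex Hermitian positive definite.

For a real list $a=(a_j)$, let $D(a)=\operatorname{diag}(e^{ia_j})$. Simultaneous diagonalization of $W$ and $T$ by congruence gives a real nonsingular $S$ with

$$S^TAS=D(\varphi),\qquad I\preceq S^THS\preceq\sqrt2\,I.\tag{2.2}$$

The first lemma is part of the theory in [11].

**Lemma 2.1.** Let $|a_j|<\pi/2$ for all $j$, and let $Z$ be nonsingular. The principal arguments of the eigenvalues of $Z^*D(a)Z$ lie in $[\min a_j,\max a_j]$, and their sum is $\sum a_j$.

*Proof.* Each eigenvalue has the form $y^*D(a)y$ with $y\ne0$, which gives the first claim. The sum of the arguments is therefore continuous in $Z$. By taking determinants, it equals $\sum a_j$ modulo $2\pi$. Equality holds at $Z=I$, and $GL_n(\mathbb C)$ is connected. Q.E.D.

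Consider a list whose entries lie in an interval that contains $0$ and has length less than $\pi/2$. A *merge* either deletes a zero entry or replaces two entries $p>0>-q$ by the single entry $p-q$. It preserves the sum and does not enlarge the range. Two successive merges form a *double merge*.

**Lemma 2.2.** Let $a'$ arise from $a$ by a double merge. There are a real matrix $F$ and a complex vector $z$ such that $G=[z,F,\bar z]$ is nonsingular and

$$G^*D(a)G=\begin{pmatrix}1&*&*\\0&D(a')&*\\0&0&1\end{pmatrix}.\tag{2.3}$$

Up to permutations, $G$ is the identity on the coordinates not involved in the merges.

*Proof.* We may discard the coordinates that are not involved. The identity

$$\frac{\sin p}{\sin(p+q)}e^{ip}+\frac{\sin q}{\sin(p+q)}e^{-iq}=e^{i(p-q)}$$

has positive coefficients. Their square roots form a real vector $f$ with $f^TD(p,-q)f=e^{i(p-q)}$. Deleting a zero entry amounts to dropping a coordinate. Composing two such operations gives a real $F$, with two fewer columns than rows, such that $F^TDF=D(a')$, where $D=D(a)$.

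The solutions of $F^TDz=0$ form a two-dimensional complex space. This space contains a vector $z\ne0$ with $z^TDz=0$. Since $\operatorname{Re}z^*Dz>0$, we can scale $z$ so that $|z^*Dz|=1$. By the symmetry of $D$, the matrix $G^*DG$ is block upper triangular with diagonal blocks $z^*Dz$, $D(a')$ and $z^*Dz$. Hence $G$ is nonsingular. Lemma 2.1 gives $2\arg(z^*Dz)=\sum a_j-\sum a_j'=0$. Q.E.D.

The order of the merges determines the speed of the iteration. We arrange them in *sweeps*.

**Algorithm 2.2 (The splitting matrix).** Start with $a_j=\varphi_j-\theta^*$. While the list has a nonzero entry, let $u>0$ be its largest entry and $-v<0$ its smallest, and perform one of the following rounds. They are stated for $u\ge v$; if $v>u$, interchange the roles of the two signs.

(I) Suppose $u<4v$. Sort the positive entries as $u_1\ge u_2\ge\cdots$ and the negative ones as $-v_1\le-v_2\le\cdots$. Form the pairs $(u_j,-v_j)$ as long as both entries exist. In one sweep, merge these pairs, two pairs per double merge. If one pair is left, use a second sweep to merge it and to make one further arbitrary merge.

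(II) Suppose $u\ge4v$. In one sweep, treat the entries larger than $u/2$ one after another. Merge the entry under treatment with the two most negative entries available, and repeat until it is at most $u/2$.

Let $G_1,\dots,G_m$ be the matrices of Lemma 2.2 for all the double merges, and set

$$Z=G_1\operatorname{diag}(1,G_2,1)\operatorname{diag}(I_2,G_3,I_2)\cdots,\qquad P^*_{\rm e}=(SZZ^*S^T)^{-1}.\tag{2.4}$$

We abbreviate this splitting matrix to $P_0$.

All steps are possible because the list always has sum zero. In (I), a nonempty list with sum zero admits a merge. In (II), an entry larger than $u/2\ge2v$ forces the presence of at least two negative entries, and it stays positive after absorbing them. The algorithm ends because each merge shortens the list.

The matrix $Z$ has the form $[z_1,\dots,z_m,F,\bar z_m,\dots,\bar z_1]$ with $F$ real. Thus $ZZ^*$ is real, and $P_0$ is real symmetric positive definite. By (2.3), for the initial list $a$,

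$$Z^*D(a)Z=I+N,\qquad Q(P_0,\theta^*)=-(SZ)N(SZ)^{-1},\tag{2.5}$$

where $N$ is strictly upper triangular.

## 3 Convergence analysis and preconditioning properties

We first estimate the powers of $N$ and then prove the lower bounds. Let $h_s$ be the largest modulus in the list at the start of sweep $s$, and put

$$h=h_1=\max_j|\varphi_j-\theta^*|\le\delta.$$

After a round (I), apart from the possible extra merge, the entries are numbers $u_j-v_j$, where both sequences are padded with zeros. For $j<l$, the difference $(u_j-u_l)-(v_j-v_l)$ lies in $[-v,u]$. The length of the range therefore falls from $u+v$ to at most $u\le\frac45(u+v)$. After a round (II), this length is at most $u/2+v\le\frac35(u+v)$, and the largest modulus is at most $u/2$. Consequently,

$$h_{s+j}\le C(4/5)^{j/2}h_s,\qquad \sum_{s\text{ of type (II)}}h_s\le2h.\tag{3.1}$$

The coordinates involved in one sweep fall into disjoint *groups*. In (I), a group consists of the at most four coordinates of one double merge. In (II), it consists of a large entry and all the entries that it absorbs. Up to permutations, the transformation made by a sweep is the direct sum of an identity matrix and one matrix for each group.

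Let $D_s$ be the diagonal matrix of the list at the start of sweep $s$. Let $Z_s$ be the product (2.4) formed from that point on, and put $N_s=Z_s^*D_sZ_s-I$. Then

$$N_s=\begin{pmatrix}L_s&*&*\\0&N_{s+1}&*\\0&0&L_s'\end{pmatrix}.\tag{3.2}$$

Here $L_s$ is a direct sum over the groups, and $L_s'$ is $L_s^T$ with the order of the indices reversed. For a sweep of type (I), $L_s=0$. After the last sweep, the remaining matrix $N_s$ is zero or empty.

**Lemma 3.1.** For every sweep, $\|Z_s^{\pm1}\|\le e^{Ch_s}$ and $\|N_s\|\le Ch_s$.

*Proof.* Let $a_1,\dots,a_r$ be the entries of one group, and let $Y$ be its transformation. Then $\sum a_j^2\le4h_s^2$. This is clear in (I). In (II), it holds because the moduli of the absorbed entries sum to less than $h_s$. The matrix $Y^*D(a)Y$ is triangular with diagonal entries $e^{i\psi_j}$. Thus $|\det Y|=1$, and $\sum\psi_j=\sum a_j$.

Let $\gamma$ be the midpoint of the range of the current list, and put $g(x)=\cos(x-\gamma)/\cos\gamma$. On this range, which contains $0$, we have $|x-\gamma|\le\pi/4$. Hence $g$ is concave, $|(\log g)'|\le1$ and $(\log g)''\ge-2$. It follows that

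$$g(x)\le1+x\tan\gamma,\qquad \log g(x)\ge x\tan\gamma-x^2,\qquad|\log g(x)|\le|x|.$$

The positive definite matrix $Y^*\operatorname{diag}(g(a_j))Y$ is the Hermitian part of $e^{-i\gamma}Y^*D(a)Y/\cos\gamma$. Its trace is $\sum g(\psi_j)$ and its determinant is $\prod g(a_j)$. Its eigenvalues $t_j$ therefore satisfy

$$\sum_j(t_j-1-\log t_j)\le\sum_ja_j^2\le4h_s^2\le\pi^2.$$

Each term is nonnegative, so $|\log t_j|\le Ch_s$. Together with $|\log g(a_j)|\le h_s$, this gives $\|Y^{\pm1}\|\le e^{Ch_s}$.

The same bound holds for the direct sum over the groups. Multiplying over the sweeps and using (3.1) proves the first claim. Finally,

$$\|N_s\|\le\|Z_s\|^2\|D_s-I\|+\|Z_s^*Z_s-I\|\le Ch_s.$$

Q.E.D.

**Lemma 3.2.** For a sweep of type (II) and every $w\in\mathbb C$,

$$\|(I-wL_s)^{-1}\|\le(1+2h_s|w|)\,e^{h_s|w|/2}.$$

*Proof.* By complex conjugation we may assume $h_s=u\ge4v$. It suffices to treat the block $L$ of one group. Suppose the group has $m$ double merges. In the $j$th, the positive entry $p_j>u/2$ absorbs $-v_j$ and $-v_j'$ and becomes $p_{j+1}$. The choice made in (II) gives $v_1\ge v_1'\ge v_2\ge v_2'\ge\cdots$. Therefore $u/2<p_m\le u-2\sum_{j=2}^mv_j$, and so

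$$\sum_{j=2}^mv_j\le\frac u4,\qquad\sum_{j=1}^mv_j\le\frac u2.\tag{3.3}$$

Let $f_0$ be the coordinate vector of $p_1$. The $j$th double merge creates a complex vector $z_j$ and a real vector $f_j$, each a combination of $f_{j-1}$ and two coordinate vectors not used before. Let $\alpha_j$ and $\kappa_j$ be the coefficients of $f_{j-1}$ in $z_j$ and $f_j$, and put $\beta_j=z_j^*D_sf_j$. Since $D_s$ is diagonal,

$$L_{jl}=z_j^*D_sz_l=\beta_j\kappa_{j+1}\cdots\kappa_{l-1}\alpha_l\qquad(j<l).$$

In the basis consisting of $f_{j-1}$ and the two new coordinate vectors, the Hermitian form $\operatorname{Im}(e^{iv_j}D_s)$ has the matrix

$$\operatorname{diag}\big(\sin(p_j+v_j),\,0,\,\sin(v_j-v_j')\big)\succeq0.$$

By (2.3), its values at $z_j$ and $f_j$ are $\sin v_j$ and $\sin(p_{j+1}+v_j)$, and its mixed value has modulus $|\beta_j|/2$. Positivity and the Cauchy–Schwarz inequality give

$$|\alpha_j|^2\le\frac{\sin v_j}{\sin(p_j+v_j)},\qquad \kappa_j^2\le\frac{\sin(p_{j+1}+v_j)}{\sin(p_j+v_j)},\qquad|\beta_j|^2\le4\sin v_j\sin(p_{j+1}+v_j).$$

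Put $d_j=(u/2+v_j)^{1/2}$. Since $\sin x/x$ decreases and $p_{r+1}>u/2$ for $r<m$,

$$|L_{jl}|^2\le4v_jv_l\prod_{r=j}^{l-1}\frac{\sin(p_{r+1}+v_r)}{\sin(p_{r+1}+v_{r+1})}\le4v_jv_l\prod_{r=j}^{l-1}\frac{u/2+v_r}{u/2+v_{r+1}}=4v_jv_l\frac{d_j^2}{d_l^2}.$$

Expand $(I-wL)^{-1}$ as a finite Neumann series, and sum over the increasing sequences of indices from $j$ to $l$. This yields

$$\big|[(I-wL)^{-1}]_{jl}\big|\le2|w|\sqrt{v_jv_l}\,\frac{d_j}{d_l}\prod_{j<r<l}(1+2|w|v_r)\qquad(j<l).$$

Here $d_j/d_l\le2$. By (3.3), the product is at most $e^{u|w|/2}$, and the matrix $(\sqrt{v_jv_l})$ has norm at most $u/2$. Adding the identity on the diagonal proves the lemma. Q.E.D.

**Theorem 3.1.** Let $A$ be as in (1.1).

1) If $P$ is Hermitian positive definite and $Q(P,\theta)$ has real spectrum, then $\theta\equiv\theta^*\pmod\pi$.

2) The real matrix $P_0$ of Algorithm 2.2 satisfies $cH\preceq P_0\preceq CH$. The matrix $Q=Q(P_0,\theta^*)$ is nilpotent, and for all $k\ge1$,

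$$\|Q^k\|_H\le e^{C\log^2(k+1)}\frac{(2h)^k}{k!}\le e^{C\log^2(k+1)}\frac{(2\delta)^k}{k!}.\tag{3.4}$$

*Proof.* 1) The matrix $P^{-1}A$ is similar to $Y^*D(\varphi)Y$, where $YY^*=(S^TPS)^{-1}$. By Lemma 2.1, the arguments of its eigenvalues lie in $[0,\pi/2)$ and have mean $\theta^*$. If they are all congruent to $\theta$ modulo $\pi$, they all equal $\theta^*$.

2) Nilpotency follows from (2.5). Lemma 3.1 and (2.2) give the spectral equivalence and the bound $\|Q^k\|_H\le C\|N^k\|$. If $h=0$, then $N=0$, so assume $h>0$.

Fix $w\in\mathbb C$ and put $R_s=\max\{1,\|(I-wN_s)^{-1}\|\}$. Let $\epsilon_s=0$ for a sweep of type (I) and $\epsilon_s=1$ for a sweep of type (II). The off-diagonal blocks in (3.2) have norm at most $Ch$. Block back substitution and Lemma 3.2, applied to both $L_s$ and $L_s'$, give

$$R_s\le C(1+h|w|)^4e^{\epsilon_sh_s|w|}R_{s+1}.$$

By (3.1) and Lemma 3.1, after at most $C\log(2+h|w|)$ sweeps we have $|w|\,\|N_s\|\le1/2$, and then $R_s\le2$. Multiplying the preceding inequalities and using the second part of (3.1), we obtain

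$$\|(I-wN)^{-1}\|\le\exp\big(2h|w|+C\log^2(2+h|w|)\big).$$

Cauchy's estimate on the circle $|w|=k/(2h)$, together with $k!\le e\sqrt k\,(k/e)^k$, gives

$$\|N^k\|\le e^{C\log^2(k+1)}\frac{(2h)^k}{k!}.\tag{3.5}$$

This proves (3.4). Q.E.D.

For the lower bounds, fix $0<\delta<\pi/2$ and take

$$A=A_n=\operatorname{diag}(e^{i\delta},1,\dots,1)\in\mathbb C^{n\times n}.\tag{3.6}$$

Its real and imaginary parts commute, so it satisfies the hypotheses of [8]. Since $A_n$ is unitary, errors and residuals have equal Euclidean norms. Also $I\preceq H\preceq\sqrt2\,I$. Let $e_1$ be the first coordinate vector, and define

$$B_{n,k}=\frac{\cos\delta}{\delta}\binom n{k+1}\sin^{k+1}\frac\delta n,\qquad\text{so that}\qquad\lim_{n\to\infty}B_{n,k}=\frac{\delta^k\cos\delta}{(k+1)!}.\tag{3.7}$$

Since $P^{-1}A=e^{i\theta}(I-Q)$, we have, wherever the inverses exist,

$$\Phi(w):=w(I-wQ)^{-1}(I-Q)=(A-zP)^{-1}A,\qquad z=e^{i\theta}(1-1/w).\tag{3.8}$$

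**Theorem 3.2.** Let $A=A_n$ and $1\le k<n$. Let $P$ be Hermitian positive definite, and suppose that $Q=Q(P,\theta)$ has real spectrum.

1) Every complex polynomial $p$ of degree at most $k$ with $p(0)=1$ satisfies

$$\|p(P^{-1}A)e_1\|\ge2^{-k}B_{n,k}.$$

In particular, this bounds from below the relative residual of GMRES preconditioned by $P$, when the initial error is $e_1$.

2) If $Q$ is nilpotent, then $|e_1^TQ^ke_1|\ge2^kB_{n,k}$.

*Proof.* Here $\theta^*=\delta/n$. Put $\lambda=e^{i\delta/n}$. By the proof of Theorem 3.1, the eigenvalues of $P^{-1}A$ are $r_j\lambda$ with $r_j>0$. As $\det A=\lambda^n$,

$$\det(A-zP)=\Psi(\lambda,z),\qquad\text{where}\quad\Psi(\zeta,z)=\prod_{j=1}^n(\zeta-z/r_j).\tag{3.9}$$

We use the following standard fact in both parts. The divided difference of $\zeta^n$ at $k+2$ nodes is the sum of all $\binom n{k+1}$ monomials of degree $n-k-1$ in those nodes.

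1) Since $A=I+(e^{i\delta}-1)e_1e_1^T$, induction shows that $(P^{-1}A)^je_1$ lies in the span of $P^{-1}e_1,\dots,P^{-j}e_1$ for $j\ge1$. Hence $p(P^{-1}A)e_1=\tilde p(P^{-1})e_1$ for a polynomial $\tilde p$ of degree at most $k$ with $\tilde p(0)=1$.

Let $t_j>0$ be the eigenvalues of $P^{-1}$, and let $\rho_j$ be the squared moduli of the components of $e_1$ in an orthonormal eigenbasis. Then $\sum\rho_j=1$, and

$$\varepsilon^2:=\|p(P^{-1}A)e_1\|^2=\sum_j\rho_j|\tilde p(t_j)|^2.$$

The determinant formula for a rank-one update gives

$$\Psi(\lambda,t_j)=(e^{i\delta}-1)\rho_j\prod_{l\ne j}(1-t_j/t_l).$$

The left side is nonzero because $\lambda$ is not real. So the $t_j$ are distinct. Lagrange interpolation, evaluated at $0$, now shows that every polynomial $g$ of degree less than $n$ satisfies

$$g(0)=(e^{i\delta}-1)\sum_j\rho_j\frac{g(t_j)}{\Psi(\lambda,t_j)}.\tag{3.10}$$

For $l=0,\dots,k+1$, put $\tau_l=\cos(l\pi/(k+1))$ and $\zeta_l=e^{i\tau_l\delta/n}$. Define

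$$q(z)=\sum_l\omega_l\Psi(\zeta_l,z),\qquad\omega_l=\prod_{j\ne l}(\zeta_l-\zeta_j)^{-1}.$$

This is a divided difference of order $k+1$ in $\zeta$. Since $\Psi$ is homogeneous of degree $n$, we have $\deg q\le n-k-1$. Moreover, $q(0)$ is a sum of $\binom n{k+1}$ unimodular numbers with arguments in $[-\delta,\delta]$. Thus

$$|q(0)|\ge\binom n{k+1}\cos\delta.$$

For $t>0$ we have $|\zeta_l-t/r_j|\le|\lambda-t/r_j|$, and therefore $|\Psi(\zeta_l,t)|\le|\Psi(\lambda,t)|$. Concavity of the sine gives $|\zeta_l-\zeta_j|\ge|\tau_l-\tau_j|\sin(\delta/n)$. The sum $\sum_l\prod_{j\ne l}|\tau_l-\tau_j|^{-1}$ is the leading coefficient $2^k$ of the Chebyshev polynomial of degree $k+1$. Hence

$$\frac{|q(t)|}{|\Psi(\lambda,t)|}\le\sum_l|\omega_l|\le\frac{2^k}{\sin^{k+1}(\delta/n)}\qquad(t>0).$$

Apply (3.10) to $g=\tilde pq$, and use $\sum\rho_j|\tilde p(t_j)|\le\varepsilon$. We obtain

$$\binom n{k+1}\cos\delta\le\frac{2^k\delta\,\varepsilon}{\sin^{k+1}(\delta/n)},$$

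which is the claim.

2) Now all $r_j=1$ and $e^{i\theta}=\lambda$. From $A^*=A-2i\sin(\delta)e_1e_1^T$ and (3.9),

$$\left(\frac{\bar\lambda-z}{\lambda-z}\right)^n=\frac{\det(A^*-zP)}{\det(A-zP)}=1-2i\sin(\delta)\,e_1^T(A-zP)^{-1}e_1.$$

Put $\zeta=\lambda^{-2}$ and $q_j=e_1^TQ^je_1$. The substitution (3.8) turns this identity into

$$\big(1+w(\zeta-1)\big)^n=1+(\zeta^n-1)\sum_{j\ge0}w^{j+1}(q_j-q_{j+1}).$$

Adding the coefficients of all powers above $w^k$ gives

$$(\zeta^n-1)q_k=\sum_{j>k}\binom nj(\zeta-1)^j.\tag{3.11}$$

The right side is a Taylor remainder. It equals $(\zeta-1)^{k+1}$ times the divided difference of the $n$th power at $1,\dots,1,\zeta$, with $1$ repeated $k+1$ times. This divided difference is a sum of $\binom n{k+1}$ unimodular numbers with arguments in $[-2\delta,0]$, so its modulus is at least $\binom n{k+1}\cos\delta$. Since $|\zeta-1|=2\sin(\delta/n)$ and $|\zeta^n-1|\le2\delta$, the claim follows. Q.E.D.

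**Corollary 3.1.** Let $0<\delta<\pi/2$, and define

$$E_k(\delta)=\sup_A\ \inf\big\{\|Q(P,\theta)^k\|_H:\ Q(P,\theta)\text{ is nilpotent}\big\}.$$

The supremum is over all systems (1.1) of any order with spread at most $\delta$. The infimum is over real $\theta$ and real symmetric positive definite $P$. Then

$$\frac{\cos\delta}{k+1}\cdot\frac{(2\delta)^k}{k!}\le E_k(\delta)\le e^{C\log^2(k+1)}\frac{(2\delta)^k}{k!},\qquad\lim_{k\to\infty}kE_k(\delta)^{1/k}=2e\delta.$$

The same holds if complex Hermitian $P$ are admitted.

*Proof.* The upper bound is Theorem 3.1. For $A_n$ the matrix $H$ is diagonal, so $\|Q^k\|_H\ge|e_1^TQ^ke_1|$. Apply Theorem 3.2 and let $n\to\infty$. The limit follows from Stirling's formula. Q.E.D.

A stationary iteration cannot escape the factorial scale by giving up the real spectrum, even when its parameters are tuned to a given $k$.

**Theorem 3.3.** Let $A=A_n$ and $1\le k<n$. For every Hermitian positive definite $P$ and every real $\theta$,

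$$\|Q(P,\theta)^k\|\ge(c\delta/k)^k.$$

*Proof.* Take $\theta\in(-\pi,\pi]$, and put $t=\sin(\delta)/(12k)$ and $\varepsilon=\|Q^k\|$.

*Case 1:* $|\theta|\ge t/2$. If $e_1^Ty=0$, then $Ay=y$, and so

$$|y^*Qy|=\big|\,\|y\|^2-e^{-i\theta}y^*P^{-1}y\,\big|\ge\sin(t/2)\|y\|^2.$$

As $n>k$, there is $x\ne0$ with $e_1^TQ^jx=0$ for $0\le j<k$. Applying the inequality to each of these vectors $Q^jx$ gives $\varepsilon\ge\sin^k(t/2)$.

*Case 2:* $|\theta|<t/2$. Put $\gamma=t+\theta\in(t/2,3t/2)$. With $z$ as in (3.8), the condition $\operatorname{Im}(e^{it}z)\le0$ describes a disc $\Omega$ in the $w$-plane. Its diameter is $1/\sin\gamma$, and $0$ and $1$ lie on its boundary. For $w\in\Omega\setminus\{0\}$,

$$\operatorname{Im}\big(e^{it}(A-zP)\big)\succeq\operatorname{diag}\big(\sin(\delta+t),\sin t,\dots,\sin t\big).$$

It follows that $\|\Phi(w)\|\le1/\sin t$. Testing the same inequality on $(A-zP)^{-1}e_1$ gives $|e_1^T\Phi(w)e_1|\le1/\sin(\delta+t)\le2/\sin\delta$.

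The function

$$g(w)=e_1^T\Phi(w)(I-w^kQ^k)e_1=\sum_{j<k}w^{j+1}e_1^TQ^j(I-Q)e_1$$

is a polynomial of degree at most $k$, with $g(0)=0$ and $|g(1)|\ge1-\varepsilon$. Bernstein's inequality states that $\max|g'|\le(k/R)\max|g|$ on a disc of radius $R$. Applied to $\Omega$, it yields

$$1-\varepsilon\le2k\sin\gamma\left(\frac2{\sin\delta}+\frac{\varepsilon}{\sin t\,\sin^k\gamma}\right)\le\frac12+\frac{6k\varepsilon}{\sin^k(t/2)}.$$

Thus in both cases $\varepsilon\ge\sin^k(t/2)/(14k)\ge(c\delta/k)^k$. Q.E.D.

Letting the angles tend to zero gives a statement about nilpotent matrices. Its case $k=1$ is the norm estimate of [12].

**Corollary 3.2.** For every Hermitian matrix $X$ of trace zero, there is a nilpotent matrix $M$ with $\operatorname{Im}M=X$ and

$$\|M^k\|\le e^{C\log^2(k+1)}\frac{(2\|X\|)^k}{k!}\qquad(k\ge1).$$

If $X$ is real, $M$ can be chosen complex symmetric. The constant $2$ cannot be decreased.

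*Proof.* After a unitary similarity, which is real if $X$ is real, we may assume $X=\operatorname{diag}(x_j)$. Apply Algorithm 2.2 to the list $a_j=\eta x_j$ with small $\eta>0$, and let $R=(ZZ^*)^{1/2}$. The matrix $M_\eta=(RD(a)R-I)/\eta$ is complex symmetric and unitarily similar to $N/\eta$. It is therefore nilpotent, and it satisfies the stated bounds by (3.5). By Lemma 3.1, $R\to I$ as $\eta\to0$, so $\operatorname{Im}M_\eta\to X$. Any limit point of $M_\eta$ is a suitable $M$.

For sharpness, take $X=e_1e_1^T-I/n$, so that $\|X\|<1$. If $M$ is nilpotent and $\operatorname{Im}M=X$, then

$$(1+2iw/n)I-wM^*=I-wM+2iw\,e_1e_1^T.$$

Taking determinants gives $(1+2iw/n)^n=1+2iw\,e_1^T(I-wM)^{-1}e_1$. Hence $|e_1^TM^ke_1|=2^k\binom n{k+1}n^{-k-1}$, which tends to $2^k/(k+1)!$ as $n\to\infty$. Q.E.D.

**Remark 3.1.** Fix $\delta\in(0,\pi/2)$. By Theorems 3.1–3.3, the best number of steps that guarantees relative error $\varepsilon$ in the $H$-norm, in all dimensions, is

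$$(1+o(1))\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\qquad(\varepsilon\to0).$$

This holds for the nilpotent iterations (2.1), for all stationary iterations (2.1), and for Krylov acceleration of those iterations (2.1) that have real spectrum.

## 4 Numerical examples

The values in this section come from closed formulas. No timing experiments are reported.

**Example 1.** Let $A=\operatorname{diag}(1,e^{i\pi/6},e^{i\pi/3})$. The LME-HS iteration matrix has the eigenvalues

$$0,\qquad\tan(\pi/3-\theta)/\sqrt3,\qquad\sqrt3\tan(\pi/6-\theta).$$

Its spectral radius is smallest when the last two are opposite, and it then equals $\sqrt5-2\approx0.236$ for a step of two solves. For Algorithm 2.1, take $\theta^*=\pi/6$ and

$$P=\frac1{\sqrt3}\begin{pmatrix}2&0&-1\\0&\sqrt3&0\\-1&0&2\end{pmatrix}.$$

On the first and third coordinates, $e^{-i\theta^*}P^{-1}A$ has trace $2$ and determinant $1$. On the second coordinate it equals $1$. Hence $Q^2=0$, and two solves with one matrix give the exact solution. Although $W$ and $T$ commute, $P$ commutes with neither.

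**Example 2.** Let $A=A_n$ as in (3.6). With $P=I$ there are two eigenvalues, which do not lie on a common ray, and GMRES terminates in two steps. If $P$ is instead chosen to make the rotated spectrum real, then Theorem 3.2 shows that GMRES with initial error $e_1$ needs all $n$ steps to terminate. Table 1 lists the limits of the lower bounds.

**Table 1.** Lower bounds of Theorem 3.2 for $\delta=\pi/4$ and $n\to\infty$.

| $k$ | 2 | 4 | 8 | 16 |
|---|---|---|---|---|
| Nilpotent iteration | $2.9\times10^{-1}$ | $3.6\times10^{-2}$ | $7.2\times10^{-5}$ | $2.7\times10^{-12}$ |
| GMRES, real spectrum | $1.8\times10^{-2}$ | $1.4\times10^{-4}$ | $1.1\times10^{-9}$ | $6.4\times10^{-22}$ |

These bounds concern one splitting matrix. The LME-HS method uses two, and it solves this particular system exactly with $\theta=\pi/2-\delta$.

## 5 Conclusions

For every system (1.1), one real positive definite matrix and one Euler angle suffice to make the preconditioned spectrum real, and even to reduce it to the point $1$. The best worst-case error of such a nilpotent iteration is $(2\delta)^k/k!$, up to a subexponential factor. With one positive definite matrix, neither Krylov acceleration of a real spectrum nor a stationary iteration with nonreal spectrum gains more than an exponential factor. Example 2 shows that insisting on a real spectrum can also slow GMRES down.

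The matrix $P_0$ is built from the eigenvectors of $W^{-1}T$ and is generally dense, so it marks the limit of these methods and is not proposed as a practical solver. We have not determined the sharp constant for Krylov acceleration with real spectrum, where our bounds leave the range from $\delta/2$ to $2\delta$.
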